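\documentclass[a4paper,10pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\J}{\mathcal{J}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Uad}{U_{\mathrm{ad}}}
\newcommand{\unu}{\underline{\nu}}
\newcommand{\btau}{\boldsymbol{\tau}}
\newcommand{\brho}{\boldsymbol{\rho}}
\DeclareMathOperator{\dv}{div}

\title[A short proof of functional a posteriori estimates]{A short proof
of functional a posteriori estimates for elliptic optimal control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider distributed control of a linear elliptic Dirichlet problem with
an $L^2$ tracking functional, a positive cost parameter and a non-empty,
closed, convex set of admissible controls. We give a short proof of
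Wolfmayr's guaranteed and sharp lower bound for the cost functional, and of
the resulting error estimate for the control obtained by projection from an
approximate adjoint state. The proof expands the cost functional once and
completes a square. It needs no auxiliary adjoint problem, and it halves one
term subtracted in the lower bound. We also show by an example that the
accompanying $H^1$ estimate in the arXiv version of Wolfmayr's paper requires
a smaller weight, and we prove it with such a weight.
\end{abstract}

\maketitle

\section{Introduction}

The theory of optimization under PDE constraints goes back to Lions
\cite{Lions}; a textbook account is given by Tr\"oltzsch \cite{Troeltzsch}.
Since such problems are solved approximately, one would like to enclose the
optimal cost between computable numbers and to bound the error of a computed
control.

There is a large literature on a posteriori estimates for these problems.
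Goal-oriented estimates are derived in \cite{BKR,HH}, residual-based
estimates under control constraints in \cite{KRS,SW,GKVW}, and bounds for
reduced basis approximations in \cite{KG}. Estimates of functional type, see
Repin \cite{Repin}, hold for all conforming approximations and contain no
mesh-dependent constants. Upper bounds (majorants) of this type for cost
functionals are due to Gaevskaya, Hoppe and Repin \cite{GHR06,GHR07}. Mali
\cite{Mali} obtained two-sided bounds for problems in which the state is
tracked in the energy norm, so that no adjoint state is required.

For tracking in $L^2$ under box constraints, Wolfmayr \cite{W} constructed a
computable lower bound (minorant). The main theorem there says that the
minorant is guaranteed and sharp \cite[(26) and Theorem~2]{W}. Consequently,
the difference of majorant and minorant bounds the error in control and state
\cite[Theorem~4 and Proposition~1]{W}. The derivation introduces the exact
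adjoint state of the approximate state, together with the projected control
belonging to it. Both functions are unknown, and they are removed again by a
second variational inequality, a Lipschitz estimate for the projection and an
a posteriori estimate for the adjoint equation. The later extension to
time-periodic parabolic problems \cite{W19} also passes through an auxiliary
adjoint state. We know of no other derivation of this minorant.

This note proves these results, for any non-empty, closed and convex
admissible set, without the two auxiliary functions and without the three
steps that remove them. The point is to keep the quadratic term in the
control, which is discarded in \cite{W}: it absorbs the only unknown quantity
left after expanding the cost functional. A single inequality (Lemma~\ref{lem})
then gives the minorant with a better constant. At the exact solution, the
same inequality is the estimate of Mikhlin type that is proved separately in
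\cite[Theorem~3]{W}.

The ingredients are classical. The expansion is the Taylor expansion of the
Lagrange functional, as used in weak duality and in \cite{BKR,HH}. The
residuals are bounded by Repin's method \cite{Repin}. Bounding the error by a
gap between functional values is Mikhlin's idea \cite{Mikhlin}, applied to
control problems in \cite{Repin,Mali,W}. Our contribution is the direct
derivation. All references to \cite{W} concern its arXiv version.

Section~\ref{sec:ocp} fixes the problem and the notation.
Section~\ref{sec:min} contains the whole proof of the main theorem. In
Section~\ref{sec:err}, we deduce the error estimate and then add two
complements: a smaller error bound, and a correction to the $H^1$ estimates
of \cite{W}. The unconstrained case and conclusions follow in
Sections~\ref{sec:unc} and~\ref{sec:con}.

\section{The Elliptic Optimal Control Problem}\label{sec:ocp}

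Throughout, $\Omega\subset\mathbb{R}^d$ is a bounded Lipschitz domain,
$V:=H^1_0(\Omega)$, and $(\cdot,\cdot)$ and $\|\cdot\|$ are the inner product
and the norm of $L^2$. The data are $f,y_d,u_d\in L^2(\Omega)$, a number
$\lambda>0$, a measurable coefficient with
$0<\unu\le\nu\le\overline{\nu}<\infty$, and a non-empty, closed, convex set
$\Uad\subset L^2(\Omega)$. Let $C_F$ be a Friedrichs constant, i.e.,
$\|w\|\le C_F\|\nabla w\|$ on $V$, and put
\[
 a(y,w):=(\nu\nabla y,\nabla w),\qquad c:=C_F/\unu .
\]
The state $y(v)\in V$ of a control $v\in L^2(\Omega)$ is defined by
\begin{equation}\label{state}
 a(y(v),w)=(f+v,w)\qquad\forall\,w\in V .
\end{equation}
The problem is to minimize $\J(y(v),v)$ over $v\in\Uad$, where
\[
 \J(y,v):=\frac12\|y-y_d\|^2+\frac{\lambda}{2}\|v-u_d\|^2 .
\]

For $\zeta\in V$, let $v_\zeta$ be the $L^2$-projection of
$u_d-\zeta/\lambda$ onto $\Uad$. It is the unique element of $\Uad$ with
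\begin{equation}\label{vi}
 (\zeta+\lambda(v_\zeta-u_d),\,v-v_\zeta)\ge0\qquad\forall\,v\in\Uad .
\end{equation}
For the box $\Uad=\{u_a\le v\le u_b\}$ treated in \cite{W}, we have
$v_\zeta=\min\{u_b,\max\{u_a,u_d-\zeta/\lambda\}\}$.

We recall the standard optimality system \cite{Lions,Troeltzsch}. The map
$v\mapsto\J(y(v),v)$ is continuous and strongly convex, so it has a unique
minimizer $u\in\Uad$. Define $p\in V$ by
\begin{equation}\label{adj}
 a(p,w)=(y(u)-y_d,w)\qquad\forall\,w\in V .
\end{equation}
By \eqref{state} and \eqref{adj}, the derivative of this map at $u$ in the
direction $v-u$ equals $(p+\lambda(u-u_d),v-u)$. It is non-negative for
$v\in\Uad$, which means that $u=v_p$.

\subsection*{Residuals}
An \emph{approximation} is any quadruple $(\eta,\zeta,\btau,\brho)$ with
$\eta,\zeta\in V$ and $\btau,\brho\in H(\dv,\Omega)$. Its entries stand for
the state, the adjoint state and their fluxes. Its residuals are the
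following functionals of $w\in V$:
\begin{align*}
 r(w)&:=(f+v_\zeta,w)-a(\eta,w)
      =(f+v_\zeta+\dv\btau,w)+(\btau-\nu\nabla\eta,\nabla w),\\
 s(w)&:=(\eta-y_d,w)-a(\zeta,w)
      =(\eta-y_d+\dv\brho,w)+(\brho-\nu\nabla\zeta,\nabla w),
\end{align*}
where the second forms follow by integration by parts. With the computable
numbers
\[
 R:=C_F\|f+v_\zeta+\dv\btau\|+\|\btau-\nu\nabla\eta\|,\qquad
 S:=C_F\|\eta-y_d+\dv\brho\|+\|\brho-\nu\nabla\zeta\|,
\]
the Cauchy--Schwarz and Friedrichs inequalities give
\begin{equation}\label{res}
 |r(w)|\le R\,\|\nabla w\|,\qquad |s(w)|\le S\,\|\nabla w\|
 \qquad\forall\,w\in V .
\end{equation}
We call $(y(u),p,\nu\nabla y(u),\nu\nabla p)$ the \emph{exact quadruple}. By
\eqref{state} and \eqref{adj}, its fluxes lie in $H(\dv,\Omega)$, with
divergences $-(f+u)$ and $-(y(u)-y_d)$. For this quadruple, therefore,
\begin{equation}\label{exact}
 v_\zeta=u,\qquad R=S=0,\qquad r=s=0 .
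\end{equation}

\subsection*{Majorants for the cost functional}
For $\alpha,\beta>0$, the majorant of \cite{GHR06}, in the form
\cite[(11)]{W} and at the control $v_\zeta$, is
\[
 \J^\oplus:=\frac{1+\alpha}{2}\|\eta-y_d\|^2
 +\frac{(1+\alpha)(1+\beta)c^2}{2\alpha}
 \Big(\|\btau-\nu\nabla\eta\|^2
 +\frac{C_F^2}{\beta}\|f+v_\zeta+\dv\btau\|^2\Big)
 +\frac{\lambda}{2}\|v_\zeta-u_d\|^2 .
\]
The fact that it bounds $\J(y(v_\zeta),v_\zeta)$ is reproved in \eqref{upper}
below.

\section{Minorants for the Cost Functional}\label{sec:min}

In the present notation, the minorant \cite[(27)]{W} reads
\[
 \J^\ominus:=\J(\eta,v_\zeta)+r(\zeta)-\frac{RS}{\unu}
 -\frac{c^2S^2}{\lambda}.
\]
Everything rests on the following inequality.

\begin{lemma}\label{lem}
For every approximation and every $v\in\Uad$, with $e:=y(v)-\eta$ and
$t:=\|v-v_\zeta\|$,
\begin{equation}\label{key}
 \J(y(v),v)\ge\J(\eta,v_\zeta)+r(\zeta)+\frac12\|e\|^2+\frac{\lambda}{2}t^2
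 -\frac{S}{\unu}\,(R+C_Ft).
\end{equation}
\end{lemma}

\begin{proof}
The state equation says that $a(e,w)=r(w)+(v-v_\zeta,w)$ for all $w\in V$.
Taking $w=e$ and using \eqref{res}, we get
\begin{equation}\label{energy}
 \unu\,\|\nabla e\|\le R+C_Ft .
\end{equation}
Taking $w=\zeta$, we get
$(\eta-y_d,e)=s(e)+a(e,\zeta)=s(e)+r(\zeta)+(\zeta,v-v_\zeta)$.
Hence, expanding the two squares in $\J$ around $(\eta,v_\zeta)$,
\begin{equation}\label{id}
 \J(y(v),v)=\J(\eta,v_\zeta)+r(\zeta)+\frac12\|e\|^2+\frac{\lambda}{2}t^2
 +s(e)+(\zeta+\lambda(v_\zeta-u_d),\,v-v_\zeta).
\end{equation}
The last term is non-negative by \eqref{vi}, and
$s(e)\ge-S(R+C_Ft)/\unu$ by \eqref{res} and \eqref{energy}.
\end{proof}

\begin{theorem}\label{thm:min}
For every approximation and every $v\in\Uad$,
\begin{equation}\label{lower}
 \J(y(v),v)\ge\J^\ominus+\frac{c^2S^2}{2\lambda}\ge\J^\ominus .
\end{equation}
The supremum of $\J^\ominus$ over all approximations equals $\J(y(u),u)$ and
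is attained at the exact quadruple.
\end{theorem}

\begin{proof}
In \eqref{key}, drop $\frac12\|e\|^2$ and use
$\frac{\lambda}{2}t^2-cSt\ge-c^2S^2/(2\lambda)$. This is \eqref{lower}. The
choice $v=u$ gives $\J^\ominus\le\J(y(u),u)$, and equality holds at the exact
quadruple by \eqref{exact}.
\end{proof}

This proves \cite[(26) and Theorem~2]{W}. The first inequality in
\eqref{lower} shows in addition that the last term of $\J^\ominus$ may be
halved.

\section{A Posteriori Error Estimates for Control and State}\label{sec:err}

As in \cite{W}, the error is measured by
\[
 |||u-v|||^2:=\frac12\|y(u)-y(v)\|^2+\frac{\lambda}{2}\|u-v\|^2 .
\]
In view of \eqref{exact}, Lemma~\ref{lem} for the exact quadruple states that
\begin{equation}\label{mikhlin}
 |||u-v|||^2\le\J(y(v),v)-\J(y(u),u)\qquad\forall\,v\in\Uad ,
\end{equation}
which is \cite[Theorem~3]{W}. The next theorem is
\cite[Theorem~4 and Proposition~1]{W}.

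\begin{theorem}\label{thm:err}
For every approximation and all $\alpha,\beta>0$,
\[
 |||u-v_\zeta|||^2\le\M^\oplus:=\J^\oplus-\J^\ominus .
\]
The infimum of $\M^\oplus$ is zero. It is approached at the exact quadruple
as $\alpha\to0$.
\end{theorem}

\begin{proof}
For $v=v_\zeta$, estimate \eqref{energy} gives $\|y(v_\zeta)-\eta\|\le cR$.
Thus
\begin{equation}\label{upper}
 \J(y(v_\zeta),v_\zeta)\le\frac12\big(\|\eta-y_d\|+cR\big)^2
 +\frac{\lambda}{2}\|v_\zeta-u_d\|^2\le\J^\oplus ,
\end{equation}
where the last step uses $(A+B)^2\le(1+\gamma)A^2+(1+1/\gamma)B^2$, first
with $\gamma=\alpha$ and then, for $R^2$, with $\gamma=\beta$. Now insert
\eqref{upper} and $\J(y(u),u)\ge\J^\ominus$ into \eqref{mikhlin}. At the exact
quadruple, $\M^\oplus=\frac{\alpha}{2}\|y(u)-y_d\|^2$.
\end{proof}

The proof of the main results is now complete. The rest of this section
contains complements that the arguments above do not depend on.

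\subsection*{A smaller error bound}
Subtracting two instances of \eqref{id} before estimating makes the term
$r(\zeta)$ cancel and removes the parameters $\alpha$ and $\beta$. Bounds in
terms of the two residuals alone are familiar, see
\cite{KRS,SW,GKVW,KG}. We record this one because it never exceeds
$\M^\oplus$. We use the stability estimate
\begin{equation}\label{stab}
 \|\nabla y(u)-\nabla y(v)\|\le c\,\|u-v\| ,
\end{equation}
which is \eqref{energy} for the exact quadruple.

\begin{proposition}\label{prop}
For every approximation and all $\alpha,\beta>0$,
\[
 |||u-v_\zeta|||^2\le\J(y(v_\zeta),v_\zeta)-\J(y(u),u)
 \le\frac{c^2}{2}\Big(R^2+\frac{S^2}{\lambda}\Big)\le\M^\oplus .
\]
\end{proposition}

\begin{proof}
The first inequality is \eqref{mikhlin}. Let $t=\|u-v_\zeta\|$. We subtract
\eqref{id} for $v=u$ from \eqref{id} for $v=v_\zeta$, and apply \eqref{vi},
\eqref{res}, \eqref{energy} and \eqref{stab}:
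\begin{align*}
 \J(y(v_\zeta),v_\zeta)-\J(y(u),u)
 &\le\frac12\|y(v_\zeta)-\eta\|^2+s\big(y(v_\zeta)-y(u)\big)
 -\frac{\lambda}{2}t^2\\
 &\le\frac{c^2R^2}{2}+cSt-\frac{\lambda}{2}t^2
 \le\frac{c^2R^2}{2}+\frac{c^2S^2}{2\lambda}.
\end{align*}
For the last assertion, the second inequality in \eqref{upper} gives
\[
 \M^\oplus\ge\frac{c^2R^2}{2}+\frac{c^2S^2}{\lambda}
 +\Big[\frac{R}{\unu}\big(C_F\|\eta-y_d\|+S\big)-r(\zeta)\Big].
\]
From $a(\zeta,\zeta)=(\eta-y_d,\zeta)-s(\zeta)$ we obtain
$\unu\|\nabla\zeta\|\le C_F\|\eta-y_d\|+S$. By \eqref{res}, the bracket is
therefore non-negative.
\end{proof}

\subsection*{The weighted $H^1$ norm}
For $\omega>0$, let
\[
 E_\omega(v):=\frac12\|y(u)-y(v)\|^2+\omega\,\|\nabla y(u)-\nabla y(v)\|^2 .
\]
For $\omega=\lambda/(2c^2)$, estimate \eqref{stab} gives
$E_\omega(v)\le|||u-v|||^2$. With this weight, \eqref{mikhlin},
Theorem~\ref{thm:err} and Proposition~\ref{prop} are thus also bounds for
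$E_\omega$.

Theorems~5, 6 and~9 of \cite{W} claim bounds for $E_\omega$ with the four
times larger weight $\omega=2\lambda/c^2$. At $v=v_\zeta$, their right-hand
sides are $\J(y(v),v)-\J(y(u),u)$ in Theorem~5 and $\M^\oplus$ in Theorems~6
and~9, each increased by $3\lambda R^2/(2C_F^2)$. By the preceding paragraph,
these theorems hold with the smaller weight, even without the added term.
With the larger weight they are false.

\begin{remark}[A counterexample]\label{rem:ex}
Let $\Omega=(0,\pi)$, $\nu=\unu=C_F=1$ and $f=y_d=u_d=0$, and let $\Uad$ be
$\{-1\le v\le1\}$ or $L^2(\Omega)$. Then $u=0$ and $\J(y(u),u)=0$. Choose
\[
 \eta=\sin x,\qquad\zeta=-\lambda\sin x,\qquad\btau=\eta',\qquad\brho=\zeta',
\]
and put $m:=\|\eta\|^2=\|\eta'\|^2=\pi/2$. Then $v_\zeta=y(v_\zeta)=\eta$,
$r=0$, $R=0$ and $S^2=(1+\lambda)^2m$, so that
\[
 E_\omega(v_\zeta)=\Big(\frac12+\omega\Big)m,\qquad
 \J(y(v_\zeta),v_\zeta)=\frac{1+\lambda}{2}\,m,\qquad
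 \M^\oplus=\Big(\frac{\alpha}{2}+\frac{(1+\lambda)^2}{\lambda}\Big)m .
\]
For $\lambda=4$, $\alpha=1$ and $\omega=2\lambda$, these numbers are
$8.5\,m$, $2.5\,m$ and $6.75\,m$. This contradicts all three claims. The proof
of \cite[Theorem~5]{W} breaks down in its first display, where the triangle
inequality for squared norms is used with the factor $1/2$ in place of $2$.
\end{remark}

\begin{remark}
In the same example, the inequality
$\J(y(u),u)\ge\J(\eta,v_\zeta)+r(\zeta)-RS/\unu-\kappa c^2S^2/\lambda$
forces $\kappa\ge\lambda/(2+2\lambda)$. Hence the value $\kappa=1/2$ given by
Theorem~\ref{thm:min} is the smallest one that works for all $\lambda>0$.
\end{remark}

\section{The Unconstrained Case}\label{sec:unc}

The choice $\Uad=L^2(\Omega)$ is allowed throughout, and then
$v_\zeta=u_d-\zeta/\lambda$. Theorems~\ref{thm:min} and~\ref{thm:err} become
\cite[(39), (40), Theorem~8 and Proposition~3]{W}. Moreover, the last term of
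\eqref{id} vanishes. For the exact quadruple, \eqref{id} is then the identity
\[
 |||u-v|||^2=\J(y(v),v)-\J(y(u),u)\qquad\forall\,v\in L^2(\Omega)
\]
of \cite[Theorem~7]{W}.

\section{Conclusions}\label{sec:con}

For the linear-quadratic problem considered here, Wolfmayr's minorant follows
from testing the state equation twice, using the projection inequality once
and completing a square. The lower bound itself uses neither an exact adjoint
state nor the optimality system. The latter is needed only for sharpness and
for passing from the cost functional to the error. The same expansion gives a
better constant in the minorant and a parameter-free error bound that is at
most the difference of majorant and minorant.

\end{document}
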